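# Overcorrection by an individual frailty in instrumental variable estimation of hazard ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Camblor et al. proposed to remove the attenuation of two-stage residual inclusion (2SRI) by adding an individual frailty, preferably Gaussian, to the second stage. We ask how far this correction can overshoot when the frailty distribution is wrong. Consider a Weibull proportional hazards model with a linear first stage, an independent instrument and uncensored times. We determine the supremum, over confounder distributions, of the ratio between the coefficient that maximizes the expected log-likelihood and the true log hazard ratio. It is 1 for a discrete frailty with any fixed number of support points, 2 for a gamma frailty, and infinite for a Gaussian frailty. When the true frailty is independent of the regressors and has an exponential moment, the discrete frailty is never more biased than 2SRI. With an unspecified baseline hazard, the Gaussian overshoot is still unbounded as the instrument becomes strong. For a binary instrument and independent censoring, we give a discrete-frailty estimator that needs no baseline model and asymptotically never overshoots.

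*Keywords:* Two-stage residual inclusion; Frailty misspecification; Chebyshev system.

---

Instrumental variable (IV) methods are a standard response to unmeasured confounding in studies of survival. In nonlinear models they are usually implemented by two-stage residual inclusion, 2SRI (Terza et al., 2008). Martínez-Camblor et al. (2019) observed that the first-stage residual measures the confounder with noise, so that the second stage contains a frailty even if the original model does not. Their procedure, 2SRI-F, adds an individual frailty to that stage. They found it insensitive to the frailty distribution in simulations, and recommended a Gaussian log-frailty. Later likelihood-based IV methods also assume normality (Orihara, 2022).

The induced frailty depends on the distributions of two unobserved variables, so the analyst cannot expect to specify it correctly. Omitting it shrinks the effect, which is at least an error in a known direction. Including it moves the estimate away from zero. How far past the truth can the estimate be moved, and is there a choice of frailty that is certain to stop short?

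Attenuation from an omitted frailty is classical (Ridder and Verbakel, 1984; Lancaster, 1985; Struthers and Kalbfleisch, 1986). For a frailty that is included but misspecified, Kosorok et al. (2004) proved convergence to a pseudo-true value and gave conditions under which tests and ratios of coefficients remain valid. Evidence on the size of the coefficient comes from examples and simulations (Heckman and Singer, 1984; Keiding et al., 1997; Baker and Melino, 2000; Bifenzi and Jacqmin-Gadda, 2026). The coefficient is identified under a finite frailty mean (Elbers and Ridder, 1982) and can be estimated without a frailty model (Horowitz, 1999), but the information bound is singular even for a Weibull baseline (Hahn, 1994). We know of no bound on the overshoot of a fitted frailty model that holds for all true frailty distributions.

Our argument starts from the fact that a Weibull law is a mixture of Weibull laws with any larger shape (Jewell, 1982). A fit that overshoots is therefore approximating a mixture of exponentials. If the fit has $K$ support points, the two densities cross at most $2K$ times, while the likelihood equations need one crossing more. Counting crossings is standard for mixtures (Karlin and Studden, 1966; Lindsay and Roeder, 1997). The closest conclusion we know is Lindsay's (1989) one-sided bound for the moment estimator of the common variance in a normal mixture.

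For a Weibull second stage without censoring, we prove that (i) a discrete frailty never overshoots, (ii) a gamma frailty overshoots by a factor below 2, which is sharp, and (iii) a Gaussian frailty can send the coefficient to infinity. We then give (iv) versions of (i) and (iii) with an unspecified baseline hazard, for binary and strong normal instruments respectively. Section 1 defines the models. Section 2 treats the discrete frailty, Section 3 the continuous frailties, and Section 4 the unspecified baseline. Section 5 discusses the scope of the results.

## 1 Notation and models

Let $T$ be the survival time, $X$ the treatment, $W$ a scalar instrument, $Z$ a vector of measured covariates and $U$ the total contribution of the omitted covariates. We assume

$$X=\alpha_0+\alpha_W W+\alpha_Z^tZ+R,\qquad \alpha_W\neq0, \tag{1}$$

$$P\{T>t\mid W,Z,R,U\}=\exp\{-\Lambda_0(t)\,e^{\beta_XX+\beta_Z^tZ+U}\}. \tag{2}$$

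Here $R$ is the population least squares residual. The variables $W,Z,R,U$ have finite variances, and the covariance matrix of $(W,Z,R)$ is nonsingular. The target is $\beta_X$. By (2),

$$G=\log\Lambda_0(T)+\beta_XX+\beta_Z^tZ+U$$

is the logarithm of a unit exponential variable independent of $(W,Z,R,U)$. We use two conditions.

- $C_1$. $W$ is independent of $(Z,R,U)$.
- $C_2$. $U$ is an affine function of $(Z,R)$ plus a variable $F$ independent of $(W,Z,R)$.

Condition $C_1$ is assumed throughout, and it leaves the dependence between $U$ and $(Z,R)$ unrestricted. Condition $C_2$ is assumed only where stated. It says that the second stage is a frailty model with frailty $e^F$, and under it we write $\xi=G-F$.

In the leading example, $R$ is the sum of a normal confounder and independent normal noise, both independent of $(W,Z)$. Then $C_2$ holds with $F=B+F'$. The normal variable $B$ is the log-frailty induced by instrumenting, and $F'$ collects any further independent omitted covariates.

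Until Section 4 we take $\Lambda_0(t)=t^{p_0}$ and uncensored times. The results also cover independent censoring times $C$ with unbounded support, provided each event at time $t$ is weighted by $1/P\{C\ge t\}$. Such weighting leaves the expected log-likelihood unchanged.

## 2 Proposed methodology

Fix a working family $\mathcal H$ of frailty distributions.

**Step 1.** Regress $X$ on $(W,Z)$ and compute the residuals.

**Step 2.** Maximize the marginal likelihood of the model with cumulative hazard $z\,t^p\exp\{b_0+b_XX+b_Z^tZ+b_RR\}$, where $z\sim H\in\mathcal H$.

We propose $\mathcal H=\mathcal D_K$, the distributions with at most $K$ atoms in $(0,\infty)$. This is the family of Heckman and Singer (1984) with $K$ held fixed, and $\mathcal D_1$ gives plain 2SRI. We compare it with the gamma family and the Gaussian (log-normal) family, each taken to include the point masses.

Put $c=p/p_0$ and

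$$Y=p\log T+b_0+b_XX+b_Z^tZ+b_RR,\qquad f_H(y)=\int ve^y\exp\{-ve^y\}\,dH(v).$$

Up to a constant, the expected log-likelihood is

$$\ell=\log c+\mathbb E\log f_H(Y).$$

A *fit* is a global maximizer of $\ell$ at which $\ell$ is finite. Fits are the large-sample targets of Step 2 (White, 1982), and Sections 2 and 3 are about these targets. We have $Y=cG+A$ with $A$ independent of $G$, so

$$P\{Y>y\}=\mathbb E\exp\{-e^{(y-A)/c}\}. \tag{3}$$

We also use the score

$$u(y)=(\log f_H)'(y)=1-e^y\,\bar v(e^y),\qquad \bar v(s)=\frac{\int v^2e^{-vs}dH(v)}{\int ve^{-vs}dH(v)}.$$

The function $\bar v$ is nonincreasing, because its derivative is minus a variance. It is bounded for each $H$ in the three families.

### 2.1 Asymptotic properties of the treatment coefficient

The first lemma is an IV version of the proportionality known from the work on neglected heterogeneity cited above.

**Lemma 1.** In each of the three families, every fit satisfies $b_X=c\beta_X$. Under $C_2$, it also satisfies $Y=c\xi+m$ for a constant $m$.

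*Proof.* Write $Y=Y_0+\Delta$ with $\Delta=(b_X-c\beta_X)\alpha_WW$. Then $Y_0$ is a function of $(G,Z,R,U)$ and is independent of $\Delta$. With $\Phi(x)=\mathbb E\log f_H(Y_0+x)$ we have $\ell=\log c+\mathbb E\Phi(\Delta)$. For each $x$, $\log c+\Phi(x)$ is itself a value of $\ell$. Hence almost every value $x$ of $\Delta$ yields a fit with residual $Y_0+x$ and the same $H$.

There is only one such $x$. For point masses and gamma laws, $\log f_H$ is strictly concave by direct calculation. For log-normal laws it is concave, since convolution preserves log-concavity, and strictly so because it is analytic and not affine. In these cases $\Phi$ has a single maximizer. If $H\in\mathcal D_K$ has several atoms, the likelihood equation for the weights makes the expected posterior probability of the largest atom equal to its weight. That probability is strictly decreasing in $x$.

So $\Delta$ is constant, and $b_X=c\beta_X$. Under $C_2$, apply the same argument with $Y_0=c\xi$. $\square$

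Thus $c$ is the factor by which the procedure multiplies the true log hazard ratio.

**Theorem 1.** Assume (1), (2) and $C_1$, with a Weibull baseline. Let $c_K$ be the factor of any fit in $\mathcal D_K$.

(a) For every $K$, $0<c_K\le1$.

(b) If $C_2$ holds and $\mathbb Ee^{-\varepsilon F}<\infty$ for some $\varepsilon>0$, then fits exist and $c_1\le c_K\le1$. The bias is therefore never larger than that of 2SRI.

(c) If $C_2$ holds and $\mathbb Ee^{|F|}<\infty$, then $c_K\to1$ as $K\to\infty$.

The proof needs some facts about zeros. Take distinct $v_1,\dots,v_k>0$ and weights $w_j>0$. For $s>0$ define

$$g(s)=\sum_{j=1}^kw_jv_je^{-v_js},\qquad \psi(s)=-\{s\,g(s)\log s\}',\qquad \mathcal L=\prod_{j=1}^k\Big(\frac d{ds}+v_j\Big)^2 .$$

The kernel $\mathcal N$ of $\mathcal L$ is spanned by the $2k$ functions $e^{-v_js}$ and $se^{-v_js}$. Parts (a) and (c) below are standard facts about Chebyshev systems.

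**Lemma 2.**

(a) A nonzero element of $\mathcal N$ has at most $2k-1$ zeros in $(0,\infty)$. A smooth function $\phi$ with $\mathcal L\phi>0$ has at most $2k$.

(b) $\mathcal L\psi>0$. Also $\mathcal Lq>0$ for every unbounded density of the form $q(s)=\int ve^{-vs}dQ(v)$.

(c) Let $\mathcal S$ be an $n$-dimensional space of continuous functions whose nonzero elements have at most $n-1$ zeros. If $\int\rho\phi=0$ for all $\phi\in\mathcal S$, then $\rho$ either vanishes almost everywhere or changes sign at least $n$ times.

*Proof.* (a) Since $\phi'+v\phi=e^{-vs}(e^{vs}\phi)'$, Rolle's theorem shows that each of the $2k$ factors of $\mathcal L$ lowers the number of zeros by at most one. This gives the second claim. For the first, apply the factors in turn to a nonzero element of $\mathcal N$. The last nonzero function obtained is a multiple of an exponential, and it is reached in at most $2k-1$ steps.

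(b) We have $\psi=-g+\sum_jw_jv_j(v_js-1)e^{-v_js}\log s$, and

$$\Big(\frac d{ds}+v\Big)^2\{(vs-1)e^{-vs}\log s\}=e^{-vs}\Big(\frac vs+\frac1{s^2}\Big)=\int_v^\infty xe^{-xs}dx .$$

Therefore

$$\mathcal L\psi(s)=\sum_jw_jv_j\int_{v_j}^\infty xe^{-xs}\prod_{i\ne j}(x-v_i)^2\,dx>0 .$$

Likewise $\mathcal Lq=\int ve^{-vs}\prod_j(v-v_j)^2dQ(v)$. This is positive, because an unbounded $q$ cannot come from a finitely supported $Q$.

(c) Otherwise we can split $(0,\infty)$ into exactly $n$ intervals, on each of which $\rho$ has one sign and is not almost everywhere zero. Map $\phi\in\mathcal S$ to the $n$ integrals of $\rho\phi$ over these intervals. A function in the kernel has a zero inside each interval, so the map is injective and hence onto $\mathbb R^n$. But its coordinates sum to zero. $\square$

*Proof of Theorem 1.* (a) Let the fitted $H$ have atoms $v_1,\dots,v_k$ and weights $w_j$. The fitted density of $S=e^Y$ is $g$. Let $q$ be its true density, put $\rho=q/g-1$, and suppose that $c>1$.

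By (3), $P\{S>s\}=\mathbb E\exp\{-e^{-A/c}s^{1/c}\}$. This function is completely monotone, and its derivative is unbounded at zero. By Bernstein's theorem, $q$ is as in Lemma 2(b). Hence $\mathcal L(q-g)>0$.

Finiteness of $\ell$ gives $\mathbb ES<\infty$. The derivatives of $\log g$ in the atoms and weights are locally bounded by a multiple of $1+s$, so their likelihood equations hold. They read

$$\int\rho\,\phi\,ds=0\quad\text{for all }\phi\in\mathcal N. \tag{4}$$

Next multiply $p$ and all the $b$'s by $t\le1$, which replaces $Y$ by $tY$ and cannot increase $\ell$. The function $Yu(tY)$ is bounded above by a multiple of $|Y|$. Fatou's lemma, applied to the difference quotients as $t\uparrow1$, shows that $Yu(Y)$ is integrable and that $1+\mathbb E[Yu(Y)]\ge0$. Since $\psi(S)/g(S)=-1-Yu(Y)$ and $\int\psi=0$, this says

$$\int\rho\,\psi\,ds\le0. \tag{5}$$

By (4) and Lemma 2, $q-g$ has exactly $2k$ zeros. Evaluation at these points is a bijection from $\mathcal N$ to $\mathbb R^{2k}$, so we can choose $\phi\in\mathcal N$ such that $\psi+\phi$ vanishes at all of them. If $q-g$ and $\psi+\phi$ had opposite signs at some point, a positive combination of them would have $2k+1$ zeros and a positive image under $\mathcal L$. Lemma 2(a) forbids this. Their product is therefore positive except at finitely many points, and

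$$\int\rho\psi=\int\rho(\psi+\phi)>0 .$$

This contradicts (5).

(b) As in Lemma 1, it suffices to maximize

$$\log c+\mathbb E\log\sum_jw_jf_0(c\xi+m_j),\qquad f_0(y)=e^{y-e^y}\le e^{-|y|}.$$

This is finite for $c\le\varepsilon$. The density of $\xi$ is bounded by 1, so $\mathbb E\min_j|c\xi+m_j|\ge c/(8K)$ and $\ell\le\log c-c/(8K)$. A maximizing sequence thus has a subsequence along which $c$ converges in $(0,\infty)$, the weights converge, and each $m_j$ converges in $[-\infty,\infty]$. By Fatou's lemma the limit attains at least the supremum. No weight escapes to infinity, since renormalizing would then exceed the supremum. So a fit exists.

For $K=1$ the profile $\log c+c\,\mathbb E\xi-\log\mathbb Ee^{c\xi}-1$ is strictly concave. Suppose that $c_K<c_1$. Then the profile has positive derivative at $c_K$. In terms of the residual $Y$ of the $K$-point fit,

$$\mathbb E[YS]/\mathbb ES-\mathbb EY<1 .$$

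Also $\mathbb Ee^{tY}<\infty$ for some $t>1$, so the intercept and scale equations hold:

$$\mathbb E[S\bar v(S)]=1,\qquad \mathbb E[YS\bar v(S)]-\mathbb EY=1 .$$

Under the law tilted by $S$, the variables $Y$ and $\bar v(S)$ have nonpositive covariance, because $\bar v$ is nonincreasing. Thus $\mathbb E[YS\bar v(S)]\le\mathbb E[YS]/\mathbb ES$, which contradicts the two displays.

(c) Let $V=e^F$ and $L(s)=\mathbb Ee^{-sV}$, the survival function of $e^\xi$. Rounding $F$ towards zero gives variables $V_K\to V$ with at most $K$ values. By convexity, the Kullback–Leibler divergence between the corresponding exponential mixtures is at most

$$\mathbb E[\log(V/V_K)+V_K/V-1],$$

which tends to zero by dominated convergence. The fit has no larger divergence. By Pinsker's inequality its survival function, of the form $L_K(s^{c_K})$ for a Laplace transform $L_K$, tends to $L(s)$.

The function $-\log L_K$ is concave and nonnegative, so $\log L_K((2s)^{c_K})/\log L_K(s^{c_K})\le2^{c_K}$. Hence $\liminf2^{c_K}\ge\log L(2s)/\log L(s)$ for every $s>0$. As $s\to0$ the right side tends to 2, because $\mathbb EV<\infty$. $\square$

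**Remark.** Part (a) does not require the residual to enter the second stage in the right functional form, or the remaining heterogeneity to be independent of it. The proof that $c\ge c_1$ in (b) uses only that $\bar v$ is bounded and nonincreasing. It therefore applies to gamma and Gaussian fits as well.

## 3 Robustness of continuous frailties

Discreteness is essential in Theorem 1. Assume $C_2$, and let $l_\vartheta$ be the log-density that a parametric working family assigns to $\xi$, with $c$ the first coordinate of $\vartheta$. Call a member $H_0$ *regular* if the following hold when $e^F\sim H_0$.

- The true value $\vartheta_0$ is an interior, well-separated maximizer of $\mathbb El_\vartheta$.
- Near $\vartheta_0$, $l_\vartheta$ and its first two derivatives are continuous and dominated by a function that is integrable under $H_0$ and under every degenerate frailty.
- The information matrix $I$ is nonsingular and equals minus the expected Hessian.

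**Proposition.** Suppose that $H_0$ is regular and that its support has an accumulation point in $(0,\infty)$. Then for some $v>0$ and all small $\varepsilon>0$, the true frailty $(1-\varepsilon)H_0+\varepsilon\delta_v$ has a fit with $b_X=c\beta_X$ and $c>1$.

*Proof.* As in Lemma 1, it suffices to maximize $\mathbb El_\vartheta(\xi)$. Under $\delta_v$ this expectation is bounded above, by Gibbs' inequality. So for small $\varepsilon$ the global maximum lies near $\vartheta_0$, and the implicit function theorem gives

$$c=1+\varepsilon\,\iota(v)+o(\varepsilon),\qquad \iota(v)=\int_0^\infty\chi(\log s)\,ve^{-vs}ds,$$

where $\chi$ is the first coordinate of $I^{-1}\dot l_{\vartheta_0}$. The function $\iota$ is analytic and $\int\iota\,dH_0=0$. If $\iota\le0$ everywhere, it vanishes on the support of $H_0$ and hence identically. Uniqueness of Laplace transforms then gives $\chi=0$, whereas its variance $(I^{-1})_{11}$ is positive. $\square$

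To measure the overshoot we use a known envelope (see Kim and Samworth, 2016). There are absolute constants $M_1,M_2>0$ such that every log-concave density $f$ with mean $\mu$ and standard deviation $\omega$ satisfies

$$\log f(x)\le M_1-\log\omega-M_2|x-\mu|/\omega. \tag{6}$$

In particular, a lower bound on the expected log-likelihood confines $\mu$ and $\log\omega$ to a bounded set.

### 3.1 Gamma frailty

**Theorem 2.** Assume (1), (2) and $C_1$, with a Weibull baseline.

(a) Every gamma fit has $0<c<2$.

(b) The constant 2 is sharp. Let $C_2$ hold with $F=B-dJ_0$, where $B$ has a fixed normal law and $J_0$ is an independent Bernoulli$(1/2)$ variable. Then fits exist, and $c\to2$ as $d\to\infty$.

*Proof.* (a) A fit with a degenerate frailty has $c\le1$ by Theorem 1. Otherwise, absorb the scale of the frailty in the intercept and let $\nu$ be its shape. With $\sigma(y)=1/(1+e^{-y})$, we have $f_H(y)=\nu\sigma(y)(1+e^y)^{-\nu}$. Differentiate $\ell$ along $Y\mapsto Y+t$ and along $(p,b,\nu)\mapsto(tp,tb,\nu/t)$. The derivatives are dominated by a multiple of $1+|Y|$, and we obtain

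$$\mathbb E[1-\sigma(Y)]=\nu\,\mathbb E\sigma(Y),\qquad \mathbb E[Y\{1-\sigma(Y)\}]=\nu\,\mathbb E[Y\sigma(Y)-\log(1+e^Y)]. \tag{7}$$

Let $q$ and $\bar Q$ be the true density and survival function of $Y$. The right sides of (7) equal $\nu\int\sigma'\bar Q\,dy$ and $\nu\int y\sigma'\bar Q\,dy$. Consider the probability densities

$$p_1\propto\sigma'\bar Q,\qquad p_2\propto\cosh(y/2)\,\sigma'\bar Q,\qquad p_3\propto(1-\sigma)q .$$

By (7), $p_1$ and $p_3$ have the same mean.

Since $\sigma'$ is even, the conditional mean of $y$ given $|y|=x$ under $p_1$ is

$$-x\,\frac{\bar Q(-x)-\bar Q(x)}{\bar Q(-x)+\bar Q(x)}.$$

This is strictly decreasing in $x$, while $\cosh(x/2)$ is strictly increasing. So $p_2$ has a strictly smaller mean than $p_1$.

By (3), $q/\bar Q=c^{-1}e^{y/c}z(y)$, where $z(y)=\mathbb E[e^{-A/c}\mid Y>y]$ is the mean frailty among survivors and is nonincreasing. Also $1-\sigma=2\sigma'\cosh(y/2)e^{-y/2}$. Hence

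$$p_3/p_2\propto e^{(1/c-1/2)y}z(y).$$

If $c\ge2$ this ratio is nonincreasing, so the mean of $p_3$ is at most that of $p_2$. This is a contradiction.

(b) As before, we may fit a density to $\xi$ alone. By (6), the mean and log standard deviation stay bounded along a maximizing sequence. If $\nu\to0$, the fitted densities tend to a shifted exponential and so to zero on a half-line, which is impossible because $\xi$ has full support. If $\nu\to\infty$, the limit is the model with a degenerate frailty. Fatou's lemma thus gives a fit.

Let $\lambda$ be the fitted hazard of $\xi$. It equals $\nu c\,\sigma(cx+m)$, or $ce^{cx+m}$ in the degenerate case. In both cases $\lambda$ is increasing and log-concave, and $\int_{-\infty}^x\lambda\ge\lambda(x)/c$. Put

$$\xi_0=G-B,\qquad \Theta=\tfrac d2\sqrt{\lambda(\xi_0)\lambda(\xi_0+d)},\qquad \delta=\tfrac12\log\frac{\lambda(\xi_0+d)}{\lambda(\xi_0)} .$$

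Log-concavity gives $\int_{\xi_0}^{\xi_0+d}\lambda\ge2\Theta\sinh(\delta)/\delta$. Since $\ell=\mathbb E[\log\lambda(\xi)-\int_{-\infty}^\xi\lambda]$ and $\xi=\xi_0+dJ_0$,

$$\log\frac2d-1-\ell\ \ge\ \mathbb E\Big[(\Theta-1-\log\Theta)+\Theta\Big(\frac{\sinh\delta}\delta-1\Big)+\frac{\lambda(\xi_0)}c\Big].$$

The choice $c=1$, $\nu=2/d$, $m=\sqrt d$ makes the left side $o(1)$, so it is $o(1)$ at the fit. The three terms on the right are nonnegative. Hence $\Theta\to1$, $\delta\to0$ and $\lambda(\xi_0)/c\to0$ in probability.

It follows that $d\lambda(\xi_0)\to2$ and $cd\to\infty$. This excludes the degenerate case, in which $\delta=cd/2$. For large $d$ we then have $e^{2\delta}\ge\sigma(c\xi_0+m+1)/\sigma(c\xi_0+m)$. As $c<2$, the convergence $\delta\to0$ forces $m\to\infty$.

With $V=e^F$, the density of $Y$ is proportional to $e^{y/c}w(y)$, where

$$w(y)=\frac{\mathbb E[V\exp\{-Ve^{(y-m)/c}\}]}{\mathbb EV},\qquad 1-\frac{\mathbb EV^2}{\mathbb EV}e^{(y-m)/c}\le w(y)\le1 .$$

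The ratio $\mathbb EV^2/\mathbb EV$ is bounded in $d$, so $w\to1$ uniformly on each half-line $(-\infty,M]$.

Suppose that $1/c\ge a>1/2$ along a subsequence. The right side of the second equation in (7) is negative, and $ye^{y/c}\ge ye^{ay}$ for all $y$. In the limit, for every $M>0$,

$$\int_{-\infty}^M\frac{y\,e^{(a-1/2)y}}{2\cosh(y/2)}\,dy\le0 .$$

Pairing $y$ with $-y$ shows that this fails for large $M$. Hence $c\to2$. $\square$

### 3.2 Gaussian frailty

No bound holds for the Gaussian family. It is enough to add one omitted covariate that is exponentially distributed and strongly protective.

**Theorem 3.** Assume (1), (2), $C_1$ and $C_2$, with a Weibull baseline and $\beta_X\ne0$. Let $F=B-d\mathcal E$, where $B$ has a fixed normal law and $\mathcal E$ is an independent unit exponential variable. There is a $d_0$ such that, for every $d\ge d_0$, no Gaussian fit exists and $b_X/\beta_X\to+\infty$ along every maximizing sequence.

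*Proof.* The working densities for $\xi$ are those of $\mu+sN+rG$, with $N$ an independent standard normal variable, $s\ge0$ and $r=1/c>0$. Put $\ell_\infty=-\frac12\log(2\pi e\operatorname{Var}\xi)$, the value attained by the best normal density. We first show that, for large $d$, every working density $f$ satisfies

$$\mathbb E\log f(\xi)<\ell_\infty. \tag{8}$$

*The third derivative.* For $s>0$, differentiating the convolution gives

$$(\log f)'''(x)=(r/s^2)^3\,\kappa(x), \tag{9}$$

where $\kappa(x)$ is the third central moment of $G$ given $\mu+sN+rG=x$. Let $\tilde p$ be this conditional density and $\bar g$ its mean. The function $\log\tilde p(y)$ is a quadratic minus $e^y$, so for some constant $a$

$$\log\tilde p(\bar g+t)-\log\tilde p(\bar g-t)=at-2e^{\bar g}\sinh t .$$

On $t>0$ the right side is strictly concave, starts at zero and tends to $-\infty$. It is not negative throughout, because the mean is $\bar g$. So it changes sign once, from positive to negative, at some $t_0$. Therefore

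$$\kappa(x)=\int_0^\infty t(t^2-t_0^2)\{\tilde p(\bar g+t)-\tilde p(\bar g-t)\}\,dt<0 .$$

Thus $(\log f)'''\le0$. This is also immediate when $s=0$ or $r=0$.

*The exponential limit.* Let $N_\infty\sim N(1,1)$, with density $\varphi_\infty$. The density of $\mathcal E$ minus $\varphi_\infty$ has the sign pattern $-,+,-,+$. The changes occur at $0$ and at the two roots of $x^2-4x+1+\log2\pi$.

Subtract from $\log f$ its quadratic interpolant at these three points. Since $(\log f)'''\le0$, the remainder has weakly the opposite pattern. The variables $\mathcal E$ and $N_\infty$ share their first two moments, so

$$\mathbb E\log f(\mathcal E)\le\mathbb E\log f(N_\infty)\le\mathbb E\log\varphi_\infty(N_\infty). \tag{10}$$

The second inequality is Gibbs', and it is strict unless $f=\varphi_\infty$.

*Finite $d$.* The family is closed under rescaling, so we may prove (8) for $\zeta_d=\xi/d=\mathcal E+(G-B)/d$. Let $N_d$ be normal with the mean and variance of $\zeta_d$, and let $\varphi_d$ be its density. Suppose that along some sequence $d\to\infty$ there are working densities $f_d$ with

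$$\mathbb E\log f_d(\zeta_d)\ge\mathbb E\log\varphi_d(N_d). \tag{11}$$

By (6), a subsequence of the parameters $(\mu,s,r)$ converges to a limit with $s+r>0$, and the densities then converge uniformly. Fatou's lemma and (10) show that the limit density is $\varphi_\infty$. Hence $(\mu,s,r)\to(1,1,0)$.

Relative to the law of $G$, the conditional law in (9) has density proportional to $\exp\{-(x-\mu-rG)^2/(2s^2)\}\le1$. Restricting to $|G|\le1$ shows that the normalizing constant is at least $e^{-M(1+x^2)}$, with $M$ independent of $d$. So the conditional mean of $e^{|G|/2}$ is at most $e^{M'(1+x^2)}$. Jensen's inequality for $(\log y)^3$, which is concave on $y\ge e^2$, gives $|\kappa(x)|\le M''(1+x^2)^3$. Also, for each $x$, $\kappa(x)$ tends to the third central moment $\kappa_G$ of $G$, which is negative.

Apply Taylor's formula with integral remainder to $\log f_d$. The quadratic part has the same expectation under $\zeta_d$ and $N_d$. By (9) and dominated convergence,

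$$\Big(\frac{s^2}r\Big)^3\{\mathbb E\log f_d(\zeta_d)-\mathbb E\log f_d(N_d)\}\longrightarrow\frac{\kappa_G}6(\mathbb E\mathcal E^3-\mathbb EN_\infty^3)=\frac{\kappa_G}3<0 .$$

With Gibbs' inequality, this contradicts (11). So (8) holds for all large $d$.

*The regression.* Fix such a $d$. We have $\ell=\mathbb E\log f(\xi+\Delta)$, where $\Delta$ is a centred linear function of $(W,Z,R)$ whose $W$-coefficient is $(b_X/c-\beta_X)\alpha_W$. Conditioning on $\Delta$ and using (8) gives $\ell<\ell_\infty$. Taking $\Delta=0$ and $r\to0$ shows that $\sup\ell=\ell_\infty$. So no fit exists.

Along a maximizing sequence, (6) bounds $(\mu,s,r)$ and the coefficients of $\Delta$, and keeps $s+r$ away from zero. By Fatou's lemma every limit point has value at least $\ell_\infty$. By (8) it has $r=0$. Its value is then at most $-\frac12\log\{2\pi e\operatorname{Var}(\xi+\Delta)\}$, which forces $\Delta=0$. Thus $c\to\infty$ and $b_X/c\to\beta_X$. $\square$

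**Remark.** The Gaussian family can produce only left-skewed log-times. In this example the true log-times are skewed to the right, and the likelihood improves as the Gumbel component $rG$ disappears. The scale of that component is what converts a shift in log-time into a log hazard ratio, so the coefficient diverges.

## 4 Unspecified baseline hazard

### 4.1 The Cox model with a Gaussian frailty

The 2SRI-F procedure leaves the baseline hazard unspecified. This does not restore a bound. Put $T'=p_0\log T$, and replace $p\log T$ in Step 2 by an arbitrary increasing, continuously differentiable function of $T'$. Let $\ell$ be the expected log of the resulting conditional density of $T'$. This agrees with the earlier $\ell$ when the function is linear.

**Theorem 4.** Take the uncensored model of Theorem 3 with a fixed $d\ge d_0$ and a centred normal instrument. For every $M>0$, if $\operatorname{Var}W$ is large enough, the Cox model with a Gaussian frailty satisfies

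$$\sup\{\ell:\ |b_X|\le M|\beta_X|\}<\sup\ell .$$

*Proof.* Write $T'=\xi-W'-\eta_0$, where $W'=\alpha_W\beta_XW\sim N(0,D^2)$ and $\eta_0$ is affine in $(Z,R)$. Standardize the working error, so that its density $f$ is that of $sN+r(G-\mathbb EG)$ with unit variance and $0<r<1$. Then

$$\ell=\mathbb E[\log h'(T')+\log f(Y)],\qquad Y=h(T')+\gamma W'+\eta,\qquad \gamma=r\,b_X/\beta_X,$$

with $h$ increasing and $\eta$ affine in $(Z,R)$. Linear $h$ shows that $\sup\ell\ge\ell_\infty$. If the theorem fails, there is a sequence $D\to\infty$ with parameters satisfying $|\gamma|\le Mr$ and $\liminf\ell\ge\ell_\infty$.

For any probability density $g$, the function $t\mapsto h'(t)g(h(t)+\eta)$ has integral at most 1. The entropy of $T'$ given $(Z,R)$ is at least that of $W'$. Gibbs' inequality therefore gives

$$\ell\le-\tfrac12\log(2\pi eD^2)+\mathbb E[\log f(Y)-\log g(Y-\gamma W')]. \tag{12}$$

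Take $g(x)\propto\exp\{-\Psi_j(x/\omega)\}$, where $\Psi_j(x)=x^2/2$ for $|x|\le j$ and $\Psi_j(x)=j|x|-j^2/2$ otherwise. With $j=1$ and $\omega$ large, (6) and (12) show that $\mathbb E|Y|<\infty$. With $j=1$ and $\omega=|\gamma|D+\mathbb E|Y|$ they give

$$\ell\le\text{const}+\log(|\gamma|+\mathbb E|Y|/D)-M_2\,\mathbb E|Y| .$$

So $\mathbb E|Y|$ is bounded, and $|\gamma|$ is eventually bounded away from zero.

If $\gamma<0$ infinitely often, then given $(\xi,Z,R)$ the variable $Y$ decreases in $W'$ at rate at least $|\gamma|$. This gives $P\{|Y|\le y\}\le y/(|\gamma|D)\to0$, contrary to the bound on $\mathbb E|Y|$. Along a subsequence, therefore, $\gamma\to\gamma_*>0$, $r\to r_*\ge\gamma_*/M$, and $f\to f_*$ uniformly.

With the same $\omega$, we have $\omega/D\to\gamma_*$ and $(Y-\gamma W')/\omega+W'/D\to0$ in $L^1$. Each $\Psi_j$ is Lipschitz. Letting first $D$ and then $j$ tend to infinity in (12) yields

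$$\limsup\ell\le\log\gamma_*+\limsup\mathbb E\log f(Y).$$

The variable $Y-\gamma\xi$ is tight and is a function of $(\xi-W',Z,R)$. The law of $(\xi,\xi-W',Z,R)$ is within total variation $\mathbb E|\xi|/D$ of the law of $(\xi,-W',Z,R)$. So along a further subsequence, $(\xi,Y-\gamma\xi)$ converges in distribution to an independent pair $(\xi,\Delta)$. The densities $f$ are uniformly bounded, and Fatou's lemma gives

$$\ell_\infty\le\mathbb E\log\{\gamma_*f_*(\gamma_*\xi+\Delta)\}.$$

Since $r_*>0$, inequality (8) applies conditionally on $\Delta$ and gives a contradiction. $\square$

### 4.2 A discrete frailty with right-censored data

The guarantee of Theorem 1(a) can be recovered without a baseline model and with limited follow-up. Let $W\in\{0,1\}$, and let $\Lambda_0$ be any continuous, strictly increasing cumulative hazard. Suppose that the censoring time $C$ is independent of $T$ given $W$, and that $P\{C>\tau\mid W\}>0$ for some $\tau>0$. By $C_1$, the two survival functions are

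$$S_w(t)=L(\Lambda_0(t)e^{aw}),\qquad a=\alpha_W\beta_X,$$

where $L$ is the Laplace transform of $V=\exp\{\beta_X(X-\alpha_WW)+\beta_Z^tZ+U\}$. Assume that $\beta_X\ne0$, and label the groups so that $a>0$. The labelling is estimated consistently by comparing the Kaplan–Meier curves at $\tau$.

We move back and forth between the two curves, a device familiar from identification arguments (Ridder, 1990; Abbring and van den Berg, 2005). Set $t_1=\tau$ and define $t_{j+1}$ by $S_1(t_{j+1})=S_0(t_j)$. Then $\Lambda_0(t_{j+1})=e^{-a}\Lambda_0(t_j)$. After rescaling $V$,

$$\theta_j:=S_1(t_j)=L(e^{-ja}),\qquad j=1,\dots,J .$$

Put $\theta_0=0$, $\theta_{J+1}=1$ and $\pi_j=\theta_{j+1}-\theta_j>0$. Define $\pi_j(b,H)$ in the same way from $\theta_j(b,H)=\int\exp\{-ve^{-jb}\}dH(v)$.

**Step 1.** Estimate $\alpha_W$ by least squares. Compute $\hat\pi_0,\dots,\hat\pi_J$ from the Kaplan–Meier curves, using generalized inverses.

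**Step 2.** Maximize $\sum_j\hat\pi_j\log\pi_j(b,H)$ over $b>0$ and over $H$ with at most $K$ atoms in $[0,\infty]$. Set $\hat\beta_X=\hat b/\hat\alpha_W$.

**Theorem 5.** Assume (1), (2), $C_1$ and the conditions of this subsection, with independent, identically distributed observations and fixed $J\ge2K$. There is a constant $\underline c>0$ such that, almost surely as the sample size grows,

$$\underline c\le\liminf\hat\beta_X/\beta_X\le\limsup\hat\beta_X/\beta_X\le1 .$$

If $\mathbb E[V+1/V]<\infty$, one can take $\underline c\to1$ as $K\to\infty$.

*Proof.* Uniform consistency of the Kaplan–Meier curves on $[0,\tau]$ gives $\hat\pi\to\pi$. Let $I_0,\dots,I_J$ be the intervals, listed from right to left, into which the points $e^{-b},\dots,e^{-Jb}$ divide $(0,\infty)$. An atom $v$ contributes $P\{e^G/v\in I_j\}$ to $\pi_j(b,H)$. Atoms at $0$ and $\infty$ contribute only to cells $0$ and $J$ respectively.

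Interior cells have probability at most $b$. Each atom puts mass at most $P\{|G|>b/2\}$ outside two cells, and there are more than $2K$ cells. The criterion therefore tends to $-\infty$ as $b\to0$ or $b\to\infty$, uniformly in $H$ and in $\hat\pi$ near $\pi$. By compactness and continuity, maximizers exist, and every limit point of the estimates maximizes $\sum_j\pi_j\log\pi_j(b,H)$. Let $\underline c>0$ be the smallest value of $b/a$ among these population maximizers.

Suppose that a population maximizer has $b>a$. Then $\pi_j=\int_{I_j}q$, where $q$ is the density with survival function $L(s^{a/b})$. As in Theorem 1, $q$ is an unbounded mixture of exponentials. Form $g$, $\psi$ and $\mathcal N$ from the $k\ge1$ atoms of $H$ in $(0,\infty)$, and let $\rho=\pi_j/\pi_j(b,H)-1$ on $I_j$.

The likelihood equations for these atoms and their weights give (4). The equation for the weight of an atom at $0$ or $\infty$ makes $\rho$ vanish on the corresponding end cell. Finally,

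$$\partial\pi_j(b,H)/\partial b=-b^{-1}\int_{I_j}\psi,$$

so the equation for $b$ gives $\int\rho\psi=0$.

On a cell where $\rho\neq0$, its sign is that of $\int_{I_j}(q-g)$. By Lemma 2, $q-g$ has at most $2k$ zeros, so $\rho$ changes sign at most $2k$ times. Lemma 2(c), applied to the $(2k+1)$-dimensional space $\mathcal N+\mathbb R\psi$, now gives $\rho=0$. Then $q-g$ integrates to zero over at least $J+1-(K-k)\ge2k+1$ cells, and it has a zero inside each. This contradiction proves $b\le a$.

For the last claim, the approximation in Theorem 1(c) applies to $V$, and grouping cannot increase the divergence. So the fitted $\theta_j(b,H)$ tends to $\theta_j$ for each fixed $j$ as $K\to\infty$. Concavity again gives $\log\theta_j(b,H)/\log\theta_{j+1}(b,H)\le e^b$. Hence $\liminf e^b\ge\log\theta_j/\log\theta_{j+1}$, and the right side tends to $e^a$ as $j\to\infty$. $\square$

## 5 Discussion

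Working frailties that behave alike in simulations can have very different worst cases. In the uncensored Weibull model, all three families preserve the sign of the effect whenever a fit exists. A discrete frailty gives a lower bound on its size. A gamma frailty may overstate the log hazard ratio, but the truth is always more than half of the fitted value. A Gaussian frailty gives no such bound, and Theorem 4 shows that freeing the baseline hazard does not supply one.

These findings do not conflict with the simulations of Martínez-Camblor et al. (2019), in which the omitted covariates had moderate effects. They show that the robustness seen there is not a general property. When the purpose of the frailty is to reduce attenuation without risking exaggeration, a discrete frailty with a fixed number of points is a natural choice. The guarantee concerns large-sample bias. In finite samples, too many support points can still inflate the estimates (Baker and Melino, 2000).

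The results have several limits. They assume the hazard model (2), and they concern the marginal likelihood rather than the penalized approximations used in some software. The threshold $d_0$ in Theorem 3 and the instrument strength in Theorem 4 are not explicit. Condition $C_1$ makes the residual independent of the instrument, so it does not cover a binary treatment generated by a threshold model. Finally, we have not proved the bounds 1 and 2 for the unweighted censored likelihood or for the nonparametric maximum likelihood estimator of the Cox frailty model. Theorem 5 obtains the first bound in that model with a different estimator. Whether nonparametric maximum likelihood with a discrete frailty also satisfies it remains open.
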